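# Minimax bounds on inverse covariance estimation for Gaussian Markov random fields without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Wainwright and Ramchandran gave necessary conditions for estimating the inverse covariance matrix of a Gaussian Markov random field with $p$ vertices, maximum degree $d$ and minimum normalized edge weight $\lambda$. They treated the elementwise and Frobenius norms and asked about other norms. Their class imposes no condition on eigenvalues. We study the minimax error over this class, normalized by the diagonal, for large $p\ge d^{2+\eta}$ and $n\ge Cd\log p$ samples. When $\lambda\le c\sqrt{(\log p)/n}$, the error in the Schatten $q$-norm, for each fixed $q\in[1,\infty]$, has order**

$$p^{1/q}\Big(d^{\max\{1/2,\,1-1/q\}}\sqrt{\frac{\log p}{n}}+d^{\,2-1/q}\,\frac{\log p}{n}\Big).$$

**In particular, the classical Frobenius rate $\sqrt{pd(\log p)/n}$ survives the removal of eigenvalue conditions if and only if $n\gtrsim d^2\log p$. Under the same assumptions, we determine the error in every unitarily invariant norm up to a factor $O(\log^3(ed))$. One estimator, which is not computationally efficient, attains all of these bounds. We also determine the Schatten rates when $\lambda\le1/2$ exceeds a constant multiple of $\sqrt{(\log p)/n}+d(\log p)/n$.**

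## I. Introduction

The graph of a Gaussian Markov random field is the sparsity pattern of its inverse covariance matrix $\Theta$. Bounded degree makes it possible to estimate $\Theta$ from far fewer samples than there are vertices. Wang, Wainwright and Ramchandran [1] studied the limits of this problem over a class defined only by the graph size $p$, the degree $d$ and the minimum normalized edge weight $\lambda$. They showed that error $\delta$ in the elementwise or Frobenius norm requires $n=\Omega(\delta^{-2}\log(pd))$ samples, and they asked what is necessary in other norms.

Sharper results on estimation are known for smaller classes. Rothman et al. [2] obtained the Frobenius rate $\sqrt{pd(\log p)/n}$ for bounded spectra, and Ravikumar et al. [3] obtained elementwise bounds under incoherence. Cai, Liu and Zhou [4] found minimax rates in operator and Frobenius norms for bounded condition numbers. Ren, Sun, Zhang and Zhou [5] showed, for bounded spectra and $p\ge d^{2+\eta}$, that a single entry has minimax error $n^{-1/2}+d(\log p)/n$.

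Such assumptions exclude basic members of the class in [1], including cliques $I+\mathbf 1\mathbf 1^T$ of growing size. For graph selection, Misra, Vuffray and Lokhov [6] showed that no eigenvalue condition is needed; see also Kelner et al. [7]. One might therefore expect the usual estimation rates to hold on the whole class.

We show that they can fail, and we find the rates that replace them. The second-order error $d(\log p)/n$ of [5] does not appear in the Frobenius rate for bounded spectra. On the class of [1], it can affect a constant fraction of all $pd$ entries at once. This error is nevertheless confined to few singular directions. As a result, the sample size at which it becomes negligible moves from $d\log p$ in the nuclear norm to $d^2\log p$ in the Frobenius norm.

Our lower bounds replace vertices by cliques in a way that multiplies the error and gives the decoder no new information. This device is related to the cliques of [1] and the nearly singular examples of [6]. We combine it with a version of the hidden-neighbor construction of [5].

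The main difficulty in the upper bound is the range $1<q<2$, where interpolation gives the wrong rate. We start from a debiased estimate of the form used by Janková and van de Geer [8]. A minimum-distance step in the spirit of Yatracos [9] controls the error on every principal submatrix. We then pass to the whole matrix through random minors, using the identity behind volume sampling [10].

Section II formulates the problem, and Section III states the results and their consequences. Section IV contains the proofs. Section V discusses the regimes not covered.

## II. Background and problem formulation

### A. Classes of graphical models

We observe $n$ independent samples from $N(0,\Sigma)$, where $\Theta=\Sigma^{-1}$ is $p\times p$. The graph of $\Theta$ joins $i\ne j$ when $\Theta_{ij}\ne0$. As in [1], the class $\mathcal G_{p,d}(\lambda)$ consists of all positive definite $\Theta$ whose graph has maximum degree at most $d$ and whose edges satisfy

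$$\frac{|\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}\ge\lambda .$$

We call the left side the normalized weight of the edge. Throughout, $1\le d\le p$ and $p\ge2$.

### B. Matrix norms

Write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, extended by zeros. The Schatten norm $\|M\|_q$ is their $\ell_q$-norm. The cases $q=1,2,\infty$ are the nuclear norm, the Frobenius norm $\|M\|_F$ and the spectral norm $\|M\|_{\rm op}$. We write $|M|_{\max}$ for the largest absolute entry.

For a unitarily invariant norm $\|\cdot\|$ on $p\times p$ matrices, let $\varphi(x)$ be the norm of an orthogonal projection of rank $\lceil x\rceil$. Smaller matrices are padded with zeros. The function $\varphi$ is nondecreasing, and

$$\varphi(x)\le\lceil x/y\rceil\,\varphi(y),\qquad \|M\|\ge\frac{\varphi(m)}{m}\|M\|_1\quad\text{for }M\in\mathbb R^{m\times m}. \tag{1}$$

The first bound is the triangle inequality. The second follows by averaging over cyclic shifts of the singular values. Other standard facts about singular values can be found in [11].

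### C. Decoders and error metrics

The class $\mathcal G_{p,d}(\lambda)$ is closed under rescaling of the variables, so a unit of error must be fixed. We use the normalization that defines $\lambda$. For a symmetric estimate $\widehat\Theta$, set

$$\operatorname{err}(\widehat\Theta)_{ij}:=\frac{\widehat\Theta_{ij}-\Theta_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}}.$$

The minimax error $R$ in a norm $\|\cdot\|$ is the infimum of those $\delta$ for which some decoder satisfies

$$\sup_{\Theta\in\mathcal G_{p,d}(\lambda)}\mathbb P_\Theta\big[\|\operatorname{err}(\widehat\Theta)\|>\delta\big]\le\tfrac14 .$$

For Schatten norms we write $R_q$.

One could instead require $\Theta_{ii}\le1$ and measure $\widehat\Theta-\Theta$ directly. All our results hold for that formulation too. The upper bounds transfer immediately, and the lower-bound ensembles need only be divided by 4.

## III. Main results and consequences

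Put $t:=\sqrt{(\log p)/n}$. For a unitarily invariant norm, define

$$\Psi:=t\sup_{k\in[1,d]}\sqrt{kd}\;\varphi(p/k)\;+\;t^2d^2\,\varphi(p/d). \tag{2}$$

For the Schatten $q$-norm, $\Psi$ is within a factor 2 of

$$\Psi_q:=p^{1/q}\big(d^{\max\{1/2,\,1-1/q\}}\,t+d^{\,2-1/q}\,t^2\big).$$

Fix $\eta>0$. Our standing assumptions are

$$p\ge d^{2+\eta},\qquad p\ge p_0(\eta),\qquad n\ge C_0\,d\log p, \tag{3}$$

where $C_0$ is a large absolute constant. The positive constants $c,C$ may change from line to line. They may depend on $\eta$ in the lower bounds, but they never depend on the norm. Constants $C_q$ may depend on $q$.

### A. Weak edges

**Theorem 1.** *Assume (3) and $0\le\lambda\le ct$. Then $R\ge c\Psi$ for every unitarily invariant norm.*

The bound holds even if the decoder is given the diagonal of $\Theta$. The next result shows how little room remains for improvement.

**Theorem 2.** *Assume $n\ge C_0d\log p$. There is a decoder, depending only on the data and $d$, with the following property. For every $\Theta\in\mathcal G_{p,d}(0)$, with probability at least $1-1/p$, these bounds hold simultaneously:*

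*(a) $|\operatorname{err}(\widehat\Theta)|_{\max}\le C(t+dt^2)$;*

*(b) $\|\operatorname{err}(\widehat\Theta)\|_q\le C_q\Psi_q$ for every $q\in[1,\infty]$;*

*(c) $\|\operatorname{err}(\widehat\Theta)\|\le C\log^3(ed)\,\Psi$ for every unitarily invariant norm.*

Part (a) is the elementwise rate of [5] without its spectral assumptions. Combining Theorem 1 with part (b) gives the Schatten rates.

**Corollary 1.** *Assume (3) and $0\le\lambda\le ct$. For each fixed $q\in[1,\infty]$, we have $R_q\asymp\Psi_q$.*

The second term of $\Psi_q$ dominates exactly when $n\le d^{\min\{2,\,3-2/q\}}\log p$. The three classical cases are as follows.

| Norm | Minimax error |
|---|---|
| Nuclear | $p\sqrt{d(\log p)/n}$ |
| Frobenius | $\sqrt{pd(\log p)/n}+\sqrt p\,d^{3/2}(\log p)/n$ |
| Spectral | $d\sqrt{(\log p)/n}+d^2(\log p)/n$ |

For example, take $\lambda=0$, large $p\ge d^{2+\eta}$, and $\delta\le c\sqrt{pd}$. The sample size necessary and sufficient for Frobenius error $\delta$ then has order

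$$\frac{pd\log p}{\delta^2}+\frac{\sqrt p\,d^{3/2}\log p}{\delta},$$

whereas the necessary condition of [1] has order $\delta^{-2}\log(pd)$.

### B. Strong edges

**Theorem 3.** *Assume (3) and $0\le\lambda\le\frac12$. Even if the decoder is given the graph,*

$$R_q\ge \frac{c\,p^{1/q}\,d^{\max\{1/2,\,1-1/q\}}}{\sqrt n}\quad(1\le q<\infty),\qquad R_\infty\ge c\,d\sqrt{\frac{\log p}{n}} .$$

*If also $\lambda\ge C(t+dt^2)$, a decoder that is not given the graph attains each bound up to a factor depending only on $q$ and $\eta$.*

Strong edges therefore remove the second-order term and, for finite $q$, the logarithm. They do not improve the order of the sample size needed for small spectral error. Theorems 2 and 3, together with monotonicity in $n$, give the following statement.

**Corollary 2.** *Let $p\ge\max\{d^{2+\eta},p_0(\eta)\}$ and $0<\delta\le c$. For every $\lambda\in[0,\frac12]$, the least $n$ with $R_\infty\le\delta$ has order $d^2\delta^{-2}\log p$.*

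The scaling $d^2\log p$ arises in [1] for graph selection at $\lambda\asymp1/d$. For spectral estimation it holds over their whole range of $\lambda$.

## IV. Proofs

### A. Replication and Fano's method

*1) Replication:* Let $\Omega$ be a positive definite matrix with diagonal entries in $[1,3]$, and let $K$ be a subset of its vertices. Replace each vertex of $K$ by $\kappa$ copies, and keep one copy of every other vertex. Let $L_{ia}=1$ if $i$ is a copy of $a$, and $L_{ia}=0$ otherwise. Let $\Pi$ be the orthogonal projection onto the column space of $L$, and define

$$\Theta(\Omega):=L\Omega L^T+\tfrac14(I-\Pi).$$

If this has fewer than $p$ vertices, we append independent standard normal variables.

The entry between copies of distinct vertices $a,a'$ is $\Omega_{aa'}$. The entry between two different copies of $a$ is at least $\Omega_{aa}-\frac18$. The diagonal entry at a copy of $a$ lies in $[\Omega_{aa},\Omega_{aa}+\frac14]$. Hence the diagonal lies in $[1,\frac{13}4]$, and edges between copies of one vertex have normalized weight above $\frac12$.

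**Lemma 1.** *Every decoder $\widehat\Theta$ for $\Theta(\Omega)$ yields a randomized decoder $\widehat\Omega$ for $\Omega_{KK}$, based on $n$ samples from $N(0,\Omega^{-1})$, such that*

$$\|\operatorname{err}(\widehat\Theta)\|\ge\frac\kappa4\|\widehat\Omega-\Omega_{KK}\|\ge\frac{\kappa\,\varphi(|K|)}{4|K|}\|\widehat\Omega-\Omega_{KK}\|_1 .$$

*Proof.* We have $x^T\Theta(\Omega)x=(L^Tx)^T\Omega(L^Tx)+\frac14|(I-\Pi)x|^2$. Thus $L^TX\sim N(0,\Omega^{-1})$, and $(I-\Pi)X$ is an independent vector whose law does not involve $\Omega$. Samples of $X$ can therefore be simulated from samples of $N(0,\Omega^{-1})$.

Let $Q$ consist of the columns of $L/\sqrt\kappa$ indexed by $K$. These columns are orthonormal, and $Q^T\Theta(\Omega)Q=\kappa\Omega_{KK}$. Set $\widehat\Omega=Q^T\widehat\Theta Q/\kappa$. Compression does not increase the norm, and the normalization costs a factor at most 4. The last inequality is (1). ∎

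*2) Fano's method:* Let $r\le d$ and $1\le\ell\le\log p$. Call a family $\mathcal A$ of signed adjacency matrices of $r$-regular graphs on $m$ vertices *$\ell$-rich* if, for all distinct $A,A'\in\mathcal A$,

$$\|A\|_{\rm op}\le C\sqrt r,\qquad\|A-A'\|_F^2\ge c\,mr,\qquad\log|\mathcal A|\ge c\,mr\ell .$$

**Lemma 2.** *Let $\mathcal A$ be $\ell$-rich, with $m$ sufficiently large. Let $\Omega_0\succeq I$, $n\ge d\log p$ and $\tau=c_1\sqrt{\ell/n}$, where $c_1$ is a small constant. Then $\tau\|A\|_{\rm op}\le\frac18$ on $\mathcal A$. For every decoder, some model $\Omega_A=\Omega_0+\tau A$ satisfies*

$$\mathbb P\big[\|\widehat\Omega-\Omega_A\|_1\ge c\,\tau m\sqrt r\big]\ge\tfrac12 .$$

*Proof.* The first claim follows from $r\ell\le n$, and it gives $\Omega_A\succeq I/2$. With $M=\Omega_A-\Omega_{A'}$, the symmetrized Kullback–Leibler divergence for $n$ samples is

$$\frac n2\operatorname{tr}\big(M\Omega_A^{-1}M\Omega_{A'}^{-1}\big)\le2n\|M\|_F^2 . \tag{4}$$

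This is at most $8c_1^2mr\ell\le\frac14\log|\mathcal A|$. By Fano's inequality, every rule for identifying $A$ errs with average probability at least $\frac12$. Finally, the models are separated by $\|M\|_1\ge\|M\|_F^2/\|M\|_{\rm op}\ge c\tau m\sqrt r$. ∎

### B. Necessary conditions

For $k\in[1,d]$, set

$$\kappa=\lceil k/2\rceil,\qquad r=\Big\lfloor\frac{d+1}{2\kappa}\Big\rfloor,\qquad b=\Big\lfloor\frac p{2\kappa r}\Big\rfloor,\qquad m=2br. \tag{5}$$

Then $r\ge1$, $2\kappa r\le d+1$ and $\kappa m\le p$. Under (3), we also have

$$b\ge\sqrt p/4,\qquad\kappa\sqrt r\ge\sqrt{kd/8},\qquad\varphi(m)\ge\tfrac12\varphi(p/k). \tag{6}$$

*1) Restricted ensemble A:* This ensemble gives the first term of (2). Divide $m$ vertices into $r$ left groups and $r$ right groups, each of size $b$. Place a perfect matching between every left group and every right group. This produces $(b!)^{r^2}\ge(b/e)^{br^2}$ bipartite $r$-regular graphs, each with $br^2=mr/2$ edges.

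At most $2^{br^2}b^{br^2/2}$ of these graphs share half or more of their edges with a given one. Greedy selection thus gives at least $(\sqrt b/(2e))^{br^2}$ graphs, any two of which share fewer than half their edges.

By Marcus, Spielman and Srivastava [12], every $r$-regular bipartite graph has a signed adjacency matrix of spectral norm at most $2\sqrt r$. Choosing one for each selected graph gives a $(\log p)$-rich family.

Apply Lemma 2 with $\Omega_0=I$ and $\tau=c_1t$, and replicate every vertex $\kappa$ times. The resulting degree is $\kappa-1+\kappa r\le d$. Every normalized weight is at least $\tau/4\ge\lambda$. Lemma 1 and (6) give

$$R\ge c\,\kappa\tau\sqrt r\,\varphi(m)\ge c\,t\sqrt{kd}\,\varphi(p/k)\qquad\text{for all }k\in[1,d]. \tag{7}$$

*2) Restricted ensemble B:* This ensemble gives the second term of (2). Let $\tau=c_2t$, where $c_2^2=\eta/(8(2+\eta))$. If $d\tau<4$, then (7) with $k=d$ already gives $R\ge c\,t^2d^2\varphi(p/d)$. We may therefore assume $d\tau\ge4$, which implies $d\ge4$.

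For this ensemble only, replace (5) by

$$\kappa=\lfloor(d+1)/3\rfloor\ge d/4,\qquad b=\lfloor p/(6\kappa)\rfloor .$$

Then $\kappa\tau\ge1$ and $\kappa\tau^2\le\frac18$.

Take $b$ pairs of hub variables $(Y_a,Y_a')$ and a pool of $p-2\kappa b$ further vertices. Choose uniformly random disjoint subsets $S_1,\dots,S_b$ of the pool, each of size $\kappa$. Independently, choose uniform signs $\omega_1,\dots,\omega_b$. Define the pool variables by

$$X_j=\begin{cases}\tau(Y_a+\omega_aY_a')+\xi_j,&j\in S_a,\\ \xi_j,&j\notin S_1\cup\dots\cup S_b,\end{cases}$$

where all the $Y_a,Y_a',\xi_j$ are independent standard normal variables.

The inverse covariance $\Omega$ has diagonal $1+\kappa\tau^2$ on the hubs and $1$ on the pool. The entry between the two hubs of pair $a$ is $\omega_a\kappa\tau^2$. The entries between these hubs and $S_a$ are $\pm\tau$, and all other off-diagonal entries vanish.

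Replicate each hub $\kappa$ times. A copy of a hub has degree $3\kappa-1\le d$, and a pool vertex has degree at most $2\kappa\le d$. Since $\kappa\tau^2\ge\tau$, every normalized weight is at least $\tau/4\ge\lambda$.

We show that $\omega_a$ cannot be recovered from the unreplicated model. Reveal $S_{a'}$ and $\omega_{a'}$ for all $a'\ne a$. The relevant data are then the two hubs of pair $a$ and the remaining pool. This pool has at least $p/2$ vertices, and $S_a$ is uniform in it.

Let $\mathbb Q$ be the law making these variables independent and standard normal. For a fixed sign, let $\mathcal L_S$ be the likelihood ratio against $\mathbb Q$ when $S_a=S$. Since $Y_a+\omega_aY_a'\sim N(0,2)$, integrating first over the pool and then over the hubs gives

$$\mathbb E_{\mathbb Q}[\mathcal L_S\mathcal L_{S'}]=\big(1-4\tau^2|S\cap S'|\big)^{-n/2}\le e^{4n\tau^2|S\cap S'|}.$$

For independent uniform $S,S'$, the overlap is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable [13]. The mixture over $S_a$ therefore satisfies

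$$1+\chi^2\le\Big(1+\frac{2\kappa}p\,p^{4c_2^2}\Big)^\kappa\le\exp\big(2d^2p^{4c_2^2-1}\big)\le\exp\big(2p^{-\eta/(4+2\eta)}\big).$$

For large $p$, the mixtures for the two signs are within total variation distance $\frac1{10}$. Every estimate of $\omega_a$ thus errs with probability at least $0.45$.

Let $K$ be the set of hubs, and estimate $\omega_a$ by the sign of the corresponding entry of $\widehat\Omega$. The number of wrong signs has mean at least $0.45b$ and never exceeds $b$. It is therefore at least $b/5$ with probability at least $5/16>1/4$. On that event, pairing the error with a signed permutation matrix gives

$$\|\widehat\Omega-\Omega_{KK}\|_1\ge2\kappa\tau^2\,b/5 .$$

Lemma 1 and (1) yield $R\ge c\kappa^2\tau^2\varphi(2b)\ge c\,d^2t^2\varphi(p/d)$. Together with (7), this proves Theorem 1. The diagonal of $\Theta$ is the same for all members of each ensemble, so revealing it does not help. ∎

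*3) Restricted ensemble C:* We now prove the lower bounds of Theorem 3, returning to the parameters (5). Fix $b$ disjoint copies of the complete bipartite graph $K_{r,r}$.

A uniform $r\times r$ sign matrix has spectral norm at most $C\sqrt r$ with probability at least $\frac34$ [14]. Hence at least $(3/4)^b2^{br^2}\ge(3/2)^{br^2}$ signings of the union satisfy this bound. A Hamming ball of radius $br^2/20$ contains at most $e^{br^2/5}$ signings. Since $\log(3/2)>2/5$, greedy selection gives a $1$-rich family.

Let $\Omega_0$ be block diagonal, equal to $I+2\,\mathbf 1\mathbf 1^T$ on the vertex set of each $K_{r,r}$. Apply Lemma 2 with $\tau=c_1/\sqrt n$, and replicate every vertex $\kappa$ times. All resulting models have the same graph, whose nontrivial components are cliques of size $2\kappa r\le d+1$. Their normalized weights exceed $\frac12$, because $(2-\frac18)/\frac{13}4>\frac12$. As in (7),

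$$R\ge c\,n^{-1/2}\sqrt{kd}\,\varphi(p/k).$$

Taking $k=1$ and $k=d$ proves the bound for finite $q$.

For the spectral norm, take $k=d$, so that $r=1$. As in [1], perturb a single edge: add $\tau=c_1t$ to the off-diagonal entries of one of the $b$ blocks of $\Omega_0$. These $b$ models are $\tau$-separated in spectral norm. By (4), their divergences are at most $8n\tau^2\le\frac14\log b$. Fano's inequality and the first inequality of Lemma 1 give $R_\infty\ge\kappa\tau/8\ge c\,dt$. ∎

### C. Analysis of the decoder

We prove Theorem 2 using two standard bounds [14]. Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^s$, and let $M$ be symmetric. Each of the following holds with probability at least $1-2e^{-x}$:

$$\Big\|\frac1n\sum_lg_lg_l^T-I\Big\|_{\rm op}\le C\sqrt{\frac{s+x}n}\qquad\text{if }s+x\le n, \tag{8}$$

$$\Big|\frac1n\sum_lg_l^TMg_l-\operatorname{tr}M\Big|\le C\Big(\|M\|_F\sqrt{\frac xn}+\|M\|_{\rm op}\frac xn\Big). \tag{9}$$

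Split the data into two halves, with sample covariances $\widehat\Sigma_1$ and $\widehat\Sigma_2$. Halving $n$ changes only constants. We choose the constants so that the failure probabilities below sum to at most $1/p$. If any step is undefined, the decoder returns $I$.

*1) Pilot estimate and debiasing:* Let $\theta_i$ be column $i$ of $\Theta$. Let $\widetilde\theta_i$ minimize $\frac12v^T\widehat\Sigma_1v-v_i$ over vectors $v$ with at most $d+1$ nonzero entries. Write $\widetilde\Theta=\Theta+H$ for the matrix with these columns, and $h_i$ for the columns of $H$. Put $|v|_\Sigma^2=v^T\Sigma v$.

By (8) and a union bound,

$$|u^T(\widehat\Sigma_1-\Sigma)v|\le\rho\,|u|_\Sigma|v|_\Sigma,\qquad\rho:=C\sqrt d\,t\le\tfrac16,$$

whenever $u$ and $v$ are supported in a common set of at most $2d+2$ vertices. Since $\Sigma\theta_i=e_i$, optimality of $\widetilde\theta_i$ gives

$$\tfrac12h_i^T\widehat\Sigma_1h_i\le h_i^T(\Sigma-\widehat\Sigma_1)\theta_i .$$

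As $|\theta_i|_\Sigma^2=\Theta_{ii}$, it follows that $|h_i|_\Sigma\le3\rho\sqrt{\Theta_{ii}}$. In particular, $|H_{ii}|=|\theta_i^T\Sigma h_i|\le\Theta_{ii}/2$.

Condition on the first half from now on. Multiply variable $i$ by $\widetilde\Theta_{ii}^{1/2}$, transform all matrices accordingly, and undo the scaling in the final output. This leaves $\operatorname{err}(\widehat\Theta)$ unchanged. In the new coordinates,

$$\tfrac23\le\Theta_{ii}\le2,\qquad|h_i|_\Sigma^2\le\beta:=18\rho^2\le\tfrac12,\qquad\beta\asymp dt^2 .$$

It therefore suffices to bound $\widehat\Theta-\Theta$. We also have

$$\|H\|_1\le\|\Theta^{1/2}\|_F\,\|\Sigma^{1/2}H\|_F\le p\sqrt{2\beta}. \tag{10}$$

Define the debiased matrix $T:=\widetilde\Theta+\widetilde\Theta^T-\widetilde\Theta^T\widehat\Sigma_2\widetilde\Theta$. Expanding gives

$$T=\Theta-B+Z,\qquad B=H^T\Sigma H,\qquad Z=\widetilde\Theta^T(\Sigma-\widehat\Sigma_2)\widetilde\Theta . \tag{11}$$

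Here $B\succeq0$ and $B_{ii}\le\beta$. Since $|\widetilde\theta_i|_\Sigma^2\le5$, the bound (9) shows that the event

$$\mathcal E:=\big\{|Z|_{\max}\le Ct,\ \text{ and }\ h_i^T\widehat\Sigma_2h_i\le2\beta\text{ for all }i\big\}$$

has probability at least $1-1/(4p)$.

*2) Testing on principal submatrices:* Let $\varepsilon=C_1(t+dt^2)$, with $C_1$ large. A *grid matrix* is a positive definite matrix with degree at most $d$, diagonal entries at most 3, and all entries in $\frac t{d+1}\mathbb Z$. A *candidate* is a grid matrix $S$ such that

$$|S-T|_{\max}\le\varepsilon,\qquad\|S-\widetilde\Theta\|_1\le C_1p\sqrt d\,t .$$

Round the entries of $\Theta$ toward zero to the grid, add $tI$, and call the result $\Theta^\circ$. The rounding error has spectral norm at most $t$, so

$$\Theta\preceq\Theta^\circ\preceq\Theta+2tI. \tag{12}$$

By (10)–(12), on $\mathcal E$ the matrix $\Theta^\circ$ is a candidate and $|T-\Theta|_{\max}\le\varepsilon$.

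For grid matrices $S,S'$ and a nonempty vertex set $J$, define

$$W=I+S_{JJ}+S'_{JJ},\qquad O=\operatorname{sign}\big(W^{-1/2}(S-S')_{JJ}W^{-1/2}\big),\qquad U=W^{-1/2}OW^{-1/2},$$

where the sign is applied to eigenvalues. Let $N(J)$ be $|J|$ plus the number of edges inside $J$ in the union of the graphs of $S$ and $S'$. Then $|J|\le N(J)\le(d+1)|J|$.

Call a candidate $S$ *admissible* if, for every candidate $S'$ and every $J$,

$$\big|\langle(T-S)_{JJ},U\rangle\big|\le C_2\big(|J|\,dt^2+t\sqrt{|J|N(J)}\big), \tag{13}$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product. The decoder returns any admissible candidate $\widehat\Theta$.

**Lemma 3.** *For $C_2$ large, the probability that $\mathcal E$ holds and $\Theta^\circ$ is not admissible is at most $1/(4p)$.*

*Proof.* Fix $S=\Theta^\circ$, a grid matrix $S'$ and a set $J$. Then $W\succeq I+\Theta_{JJ}$ and $\|U\|_{\rm op}\le1$. Consequently

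$$|\langle B_{JJ},U\rangle|\le|J|\beta,\qquad|\langle(\Theta^\circ-\Theta)_{JJ},U\rangle|\le2t|J| .$$

By (11), it remains to bound $\langle Z_{JJ},U\rangle$.

Write one sample as $X=\Sigma^{1/2}g$, and set

$$u=W^{-1/2}(\Theta X)_J,\qquad v=W^{-1/2}(H^TX)_J,\qquad y=u+v .$$

Then $-\langle Z_{JJ},U\rangle$ is the centered sample mean of $y^TOy$. Since $\operatorname{Cov}(u)\preceq I$, we have $|u|\le|g|$. Write $v=Fg$, so that $\|F\|_F^2\le|J|\beta$. On $\mathcal E$, the sample mean of $|v|^2$ is at most $2|J|\beta$.

Let $M$ be the symmetric matrix of the quadratic form $g\mapsto y^TOy-2|v|^2$. Its rank is at most $2|J|$. Since $|y^TOy|\le2|u|^2+2|v|^2$,

$$-2I-4F^TF\preceq M\preceq2I .$$

Obtain $M'$ from $M$ by raising every eigenvalue below $-2$ to $-2$. Then $M'\succeq M$, $\|M'\|_{\rm op}\le2$ and $\|M'\|_F^2\le8|J|$. Summing the lower bound on $M$ over the affected eigenvectors gives

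$$\operatorname{tr}M'\le\operatorname{tr}M+4|J|\beta\le\mathbb E[y^TOy]+4|J|\beta .$$

Now $y^TOy\le g^TM'g+2|v|^2$. Apply (9) to $M'$, and repeat the argument with $-O$ in place of $O$. Outside an event of probability $4e^{-x}$, we obtain on $\mathcal E$ that

$$|\langle Z_{JJ},U\rangle|\le8|J|\beta+C\big(\sqrt{|J|x/n}+x/n\big). \tag{14}$$

On $\mathcal E$, every candidate belongs to the set of grid matrices with $|S'-\Theta|_{\max}\le2\varepsilon$. This set does not depend on the second half of the data, and within it each entry takes at most $Cp^2$ values.

Both $U$ and $N(J)$ are determined by the pair $(J,S'_{JJ})$. A pair with $N(J)=N$ is specified by at most $N$ positions and their values, so there are at most $p^{C'N}$ such pairs. Take $x=(C'+6)N\log p$ in (14), and sum the failure probabilities over all pairs and all $N\ge1$. Since $Nt^2\le2|J|dt^2$, we obtain (13). ∎

Suppose from now on that $\Theta^\circ$ is admissible, and put $\Delta=\widehat\Theta-\Theta^\circ$. Both matrices are candidates, so

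$$|\Delta|_{\max}\le2\varepsilon,\qquad\|\Delta\|_{\rm op}\le Cd\varepsilon,\qquad\|\Delta\|_F\le C\sqrt{pd}\,\varepsilon,\qquad\|\Delta\|_1\le Cp\sqrt d\,t. \tag{15}$$

Exchanging $S$ and $S'$ only changes the sign of $U$. Applying (13) to both $\widehat\Theta$ and $\Theta^\circ$ therefore gives

$$\|W^{-1/2}\Delta_{JJ}W^{-1/2}\|_1\le2C_2\big(|J|\,dt^2+t\sqrt{|J|N(J)}\big).$$

For any matrix $A$,

$$\sigma_{3j-2}(W^{1/2}AW^{1/2})\le\sigma_j(W)\,\sigma_j(A)\le\frac{\operatorname{tr}(W)\,\|A\|_1}{j^2}.$$

Since $\operatorname{tr}W\le7|J|$, we conclude that for all $J$ and all $j\ge1$,

$$\sigma_j(\Delta_{JJ})\le\frac{C|J|}{j^2}\big(|J|\,dt^2+t\sqrt{|J|N(J)}\big). \tag{16}$$

Here $N(J)$ refers to the union $\Gamma$ of the graphs of $\widehat\Theta$ and $\Theta^\circ$, which has maximum degree at most $2d$.

*3) From submatrices to the whole matrix:* A small random vertex set spans few edges, which makes (16) strong. The next lemma transfers this gain to $\Delta$. It is a deterministic consequence of (16).

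**Lemma 4.** *Let $m$ be an integer with $p/d\le m\le p$, and put $k=p/m$. For every $\alpha\in(0,1]$,*

$$\sigma_m(\Delta)\le C\alpha^{-2}\big(k\,dt^2+t\sqrt{k^{1+\alpha}d}\big).$$

*Proof.* Draw vertices $x_1,\dots,x_{2m}$ independently and uniformly. Form the $m\times m$ matrix $A_{ab}=\Delta_{x_a,x_{m+b}}$. By the Cauchy–Binet formula, the squared $m\times m$ minors of $\Delta$ sum to the $m$th elementary symmetric function of its squared singular values. Thus

$$\mathbb E\det(A)^2\ge\Big(\frac{m!}{p^m}\Big)^2\sigma_m(\Delta)^{2m}\ge\Big(\frac{\sigma_m(\Delta)}{ek}\Big)^{2m}. \tag{17}$$

Let $D_a$ be one plus the number of distinct vertices among $x_1,\dots,x_{a-1}$ that are adjacent to $x_a$ in $\Gamma$. With $\bar D=1+4d/k$, we have

$$\mathbb E[D_a\mid x_1,\dots,x_{a-1}]\le\bar D,\qquad D_a\le1+2d\le k\bar D .$$

Set $z_a=\max\{1,D_a/(k^\alpha\bar D)\}$. The conditional expectation of $z_a^{1+\alpha}$ is at most

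$$1+\frac{(k\bar D)^\alpha\bar D}{(k^\alpha\bar D)^{1+\alpha}}\le2 .$$

It follows that

$$\mathbb E\prod_{a=1}^{2m}z_a^{1+\alpha}\le4^m. \tag{18}$$

Write $z_{(1)}\ge\dots\ge z_{(2m)}$ for the ordered values. Suppose that $\det A\ne0$, so that the row draws are distinct and the column draws are distinct.

Fix $1\le i\le m$, and let $h=\lfloor i/(1+\alpha)\rfloor$. Then $i-h\ge\alpha i/2>0$. Delete the $h$ draws with the largest $z_a$, and let $J$ be the set of vertices among the remaining draws. Each deletion removes one row or one column of $A$, and what remains is a submatrix of $\Delta_{JJ}$. By interlacing, $\sigma_i(A)\le\sigma_{i-h}(\Delta_{JJ})$.

Every edge inside $J$ joins two remaining draws and is counted at the later one. Hence

$$|J|\le2m,\qquad N(J)\le\sum_{a\text{ remaining}}D_a\le2m\,k^\alpha\bar D\,z_{(h+1)} .$$

Substituting into (16) gives

$$\sigma_i(A)\le C\Big(\frac m{\alpha i}\Big)^2\mu\,\sqrt{z_{(h+1)}},\qquad\mu:=dt^2+t\sqrt{k^\alpha\bar D}. \tag{19}$$

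The function $f(s)=\log z_{(\lfloor s\rfloor+1)}$ is nonnegative and nonincreasing on $[0,2m)$. Therefore

$$\sum_{i=1}^mf\Big(\frac i{1+\alpha}\Big)\le\int_0^mf\Big(\frac s{1+\alpha}\Big)ds\le(1+\alpha)\sum_{a=1}^{2m}\log z_a .$$

Multiply (19) over $i$ and use $m^m/m!\le e^m$ to obtain

$$\det(A)^2\le(C\alpha^{-2}\mu)^{2m}\prod_az_a^{1+\alpha}.$$

This also holds when $\det A=0$. Taking expectations and using (17) and (18) gives $\sigma_m(\Delta)\le C\alpha^{-2}k\mu$. Since $k\le d$, we have $\bar D\le5d/k$, and the lemma follows. ∎

*4) Completing the proof of Theorem 2:* By (12), replacing $\Theta^\circ$ by $\Theta$ changes each entry by at most $2t$ and the norm by at most $2t\varphi(p)\le2\Psi$. It thus suffices to bound $\Delta$.

Part (a) and the case $q=1$ of part (b) follow from (15). So does the range $q\ge2$, because $\|\Delta\|_q\le\|\Delta\|_F^{2/q}\|\Delta\|_{\rm op}^{1-2/q}$.

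For $1<q<2$, take $\alpha=(2-q)/(2q)$, so that $q(1+\alpha)/2=(q+2)/4<1$. Use (15) for $m<p/d$ and Lemma 4 for the remaining singular values:

$$\|\Delta\|_q^q\le C_q\Big[\frac pd(d\varepsilon)^q+(dt^2)^q\sum_{m\ge p/d}\Big(\frac pm\Big)^q+(t\sqrt d)^q\sum_{m\le p}\Big(\frac pm\Big)^{(q+2)/4}\Big].$$

The two sums are at most $C_q\,pd^{q-1}$ and $C_q\,p$, respectively. Since $d^{1-1/q}\le\sqrt d$, the right side is at most $C_q\Psi_q^q$. This proves (b).

For (c), take $\alpha=1/\log(ed)$, so that $k^\alpha\le e$ for $k\le d$. Put $w(k)=kdt^2+t\sqrt{kd}$. Lemma 4 and (15) give, for all $m\le p$,

$$\sigma_m(\Delta)\le C\log^2(ed)\,w\big(\min\{p/m,d\}\big).$$

Let $k_l=2^{-l}d$ for $0\le l\le\log_2d$. Place $m$ in group $l$ when $k_l/2<\min\{p/m,d\}\le k_l$. Group $l$ has at most $2p/k_l$ members, so the triangle inequality gives

$$\|\Delta\|\le C\log^2(ed)\sum_lw(k_l)\,\varphi(p/k_l).$$

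By (1), $k\varphi(p/k)\le2d\varphi(p/d)$ for $1\le k\le d$. Each summand is therefore at most $2\Psi$, which proves (c). ∎

### D. Sufficient conditions for strong edges

It remains to prove the upper bounds of Theorem 3. Choose the constant in $\lambda\ge C(t+dt^2)$ so that the bound in Theorem 2(a) is at most $\lambda/10$. Thresholding $|\widehat\Theta_{ij}|/(\widehat\Theta_{ii}\widehat\Theta_{jj})^{1/2}$ at $\lambda/2$ then recovers the graph with probability at least $1-1/p$. It therefore suffices to analyze a decoder that knows the graph.

Let $A$ consist of vertex $i$ and its neighbors, and put $\Omega=(\Sigma_{AA})^{-1}$. Then $\Omega_{ji}=\Theta_{ji}$ and $\Omega_{jj}\le\Theta_{jj}$ for $j\in A$. With $\widehat\Sigma$ the full sample covariance, estimate column $i$ by $(n-|A|)(n\widehat\Sigma_{AA})^{-1}e_i$ on $A$ and by zero elsewhere.

Fix $j\in A$ and let $P=\{i,j\}$. By the distribution of Wishart Schur complements [15, Section 3.2], the $P\times P$ block of $(n\widehat\Sigma_{AA})^{-1}$ equals $\Omega_{PP}^{1/2}V^{-1}\Omega_{PP}^{1/2}$. Here $V$ is a standard Wishart matrix of size $|P|\le2$ with $n-|A|+|P|$ degrees of freedom.

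Put $\zeta_{ij}=\|V/(n-|A|)-I\|_{\rm op}$. By (9), $\mathbb E\zeta_{ij}^q\le C_qn^{-q/2}$, and with probability at least $1-1/p$ all the $\zeta_{ij}$ are at most $Ct\le\frac12$. On that event, each normalized error is at most $2\zeta_{ij}$.

If $M$ has at most $d+1$ nonzero entries in each row and column, then for $q\ge2$,

$$\|M\|_q\le(d+1)^{1-2/q}\Big(\sum_{i,j}|M_{ij}|^q\Big)^{1/q}.$$

This is immediate for $q=2$ and $q=\infty$. The other cases follow by complex interpolation on a fixed support [16].

For $2\le q<\infty$, Markov's inequality now gives error at most $C_q\,p^{1/q}d^{1-1/q}/\sqrt n$, with total failure probability at most $\frac18+\frac2p\le\frac14$. For $q=\infty$, the error is at most $Cdt$. For $q<2$, use $\|M\|_q\le p^{1/q-1/2}\|M\|_F$. Symmetrizing the estimate increases none of these norms. ∎

## V. Discussion

Under (3), we have determined the Schatten-norm rates over the class of [1] for weak edges and for strong edges. For weak edges, the results extend to all unitarily invariant norms up to a factor $O(\log^3(ed))$. The departure from the classical Frobenius rate comes from the largest eigenvalues of $\Theta$. A clique can act as a single variable, so one uncertain parameter is repeated in order $d^2$ entries.

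Our bounds are not matched in general for $ct<\lambda<C(t+dt^2)$, although this is only a constant-factor window when $n\ge d^2\log p$. Ensemble B uses $p\ge d^{2+\eta}$, and we make no claim of sharpness for denser graphs. Finally, the decoder of Theorem 2 uses exhaustive search, and we do not know whether a polynomial-time method attains the same rates.

## References

[1] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," in *IEEE International Symposium on Information Theory*, 2010.

[2] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu, "Sparse permutation invariant covariance estimation," *Electronic Journal of Statistics*, vol. 2, pp. 494–515, 2008.

[3] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electronic Journal of Statistics*, vol. 5, pp. 935–980, 2011.

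[4] T. T. Cai, W. Liu, and H. H. Zhou, "Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation," *Annals of Statistics*, vol. 44, no. 2, pp. 455–488, 2016.

[5] Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou, "Asymptotic normality and optimalities in estimation of large Gaussian graphical models," *Annals of Statistics*, vol. 43, no. 3, pp. 991–1026, 2015.

[6] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," in *Conference on Learning Theory*, 2020.

[7] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Advances in Neural Information Processing Systems*, 2020.

[8] J. Janková and S. van de Geer, "Confidence intervals for high-dimensional inverse covariance estimation," *Electronic Journal of Statistics*, vol. 9, pp. 1205–1229, 2015.

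[9] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, no. 2, pp. 768–774, 1985.

[10] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory of Computing*, vol. 2, pp. 225–247, 2006.

[11] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[12] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Annals of Mathematics*, vol. 182, no. 1, pp. 307–325, 2015.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

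[16] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society, 2005.
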